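# Error Mitigation-Aided Optimization of Parameterized Quantum Circuits: Optimal Overhead as a Function of the Number of Low-Energy States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gate noise causes stochastic gradient descent (SGD) for the variational quantum eigensolver (VQE) to settle at an error floor. Quasi-probabilistic error mitigation (QEM) removes the floor, with a standard sampling overhead of $e^{4\lambda}$ when $\lambda$ errors are expected per circuit run. This work determines how much of that overhead is necessary under local depolarizing noise on $n\gg\lambda$ qubits. The answer depends on the number of low-energy states that the loss rewards. If this number is $(n/\lambda)^{\beta\lambda}$, the optimal overhead for high-accuracy training is $e^{(E(\beta)+o(1))\lambda}$ for an explicit function $E$. A non-degenerate ground state gives $E(0)=(1+1/\sqrt3)^2\approx2.49$, and the standard exponent 4 is optimal exactly when $\beta\ge4/3$. The upper bound holds for every circuit and is attained by an unbiased gradient estimator with no additional qubits. The lower bound holds for every adaptive algorithm, biased or not, that selects parameters, inserts Pauli gates, and measures the observable.

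## I. Introduction

### A. Motivation

Jose and Simeone [1] analyzed SGD for a parameterized quantum circuit (PQC) that is trained on noisy hardware and assessed by its noiseless loss. Without mitigation, their convergence bound has an error floor. With QEM [2], also known as probabilistic error cancellation, the floor disappears. In exchange, the variance bound is multiplied by $Z^2$, where $Z$ is the $\ell_1$-norm of the quasi-probabilities. Under local depolarizing noise, $Z^2\approx e^{4\lambda}$.

In the model of [1], each measurement returns an eigenvalue of the observable. Accordingly, their variance bound multiplies $Z^2$ by the Bernoulli variance of an individual outcome, averaged over the sampled circuits. This second factor can be small, because the sampled circuits are noisy and may rarely produce a given low-energy state. An optimizer can exploit this. It needs a ground state rather than the mean energy, so it is free to assign the value zero to all outcomes above a cutoff.

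The difficulty is that the gates are arbitrary and may undo earlier errors. *How does the cost of removing the error floor depend on the number of states below the cutoff?*

### B. Main Contributions

Let $R$ be this number, which is the rank of the observable being minimized. Define

$$R_\beta=\Big(\frac n\lambda\Big)^{\beta\lambda},\qquad r_x=\sqrt{\frac{1+2x}{3}},\qquad E(\beta)=\inf_{0<x\le1}\Big\{(1+r_x)^2+\beta\ln\frac1x\Big\}.\tag{1}$$

For $R\le R_\beta$, we show that reaching a small error $\delta$ takes $e^{(E(\beta)+o(1))\lambda}/\delta$ measurements in the worst case. This is up to factors polynomial in the number of parameters, the conditioning of the loss, and $\ln(1/\delta)$.

| Rank | Optimal exponent $E$ | Optimal overhead |
|---|---|---|
| $1$ | $2.49$ | $Z^{1.24}$ |
| $R_{0.40}$ | $3.47$ | $Z^{1.74}$ |
| $R_{0.74}$ | $3.81$ | $Z^{1.91}$ |
| $R_{4/3}$ or larger | $4$ | $Z^{2}$ |

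*Table I: Rounded values of the optimal overhead for $1\ll\lambda\ll n$.*

The result has three parts.

- We bound the weight that the output of any noisy unitary circuit can place on a subspace of given dimension (Theorem 3.1).
- We deduce that SGD attains the exponent $E(\beta)$ when QEM inserts Pauli gates less often and weights them more heavily (Theorem 4.1).
- We construct two PQCs with different optima that no algorithm can distinguish with a smaller exponent (Theorem 5.1).

### C. Related Works

The norm $Z$ of the gate-wise decomposition is minimal for depolarizing noise [3], and QEM is optimal within a class of unbiased protocols for local dephasing [4]. Exponential sampling lower bounds appear in [5]–[7]. For local depolarizing noise, [6] obtains $e^{2\lambda}$ for unbiased estimation on random circuits. These bounds allow more general measurements than ours, but they do not identify the worst-case exponent for this noise.

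Losses that retain only low-energy outcomes were proposed in [8]. The closest work on their mitigation is that of Barron et al. [9]. It obtains one-sided bounds on fidelities at overhead $e^{\lambda}$, and compares this with $e^{4\lambda}$ for unbiased estimation. We reduce the latter to $e^{2.49\lambda}$ for all circuits. Error-detecting checks can also lower the exponent [10], using additional qubits. Importance sampling for QEM is studied in [11], and filters adapted to the dynamics of a circuit in [12]. Reweighting is thus a known device. Our contributions are the circuit-independent guarantee and its converse.

Regarding Theorem 3.1, Beigi's logarithmic Sobolev inequality [13] controls the purity and offers another route to the case of bounded rank. A sharp von Neumann entropy bound is proved in [14], and approximate majorization for depolarizing channels is studied in [15]. We need exponentially small weights on large subspaces after many rounds of noise. Our proof adapts the conditioning argument of Brandão and Harrow [16]. The converse uses a two-point method with a signed perturbation, as in lower bounds for population recovery [17].

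### D. Organization

Section II states the problem. Section III studies the spectrum of the noisy state, Section IV analyzes SGD, and Section V gives the lower bound. Proofs are in the appendices.

## II. Problem Formulation

### A. Variational Quantum Eigensolver

The PQC applies the gates $V_d\exp(-i\theta_dG_d/2)$, $d=1,\dots,D$, to $|0\rangle^{\otimes n}$ and produces $|\Psi(\theta)\rangle$. Each $G_d\in\{I,X,Y,Z\}^{\otimes n}$ is a Pauli string, and each $V_d$ is an arbitrary fixed unitary. The loss is $L(\theta)=\langle\Psi(\theta)|H|\Psi(\theta)\rangle$, with minimum $L^*$. We normalize

$$-I\le H\le0,\qquad \operatorname{rank}H\le R .$$

For example, fidelity maximization has $R=1$.

A general Hamiltonian $H_0$, with extreme eigenvalues $h_{\min}$ and $h_{\max}$, is brought to this form by clipping the measured eigenvalue at a cutoff $h\in(h_{\min},h_{\max}]$:

$$H=\frac{\min\{H_0,h\}-h}{h-h_{\min}}.$$

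Then $R$ counts the states below $h$. If $h$ is the first excited level, $R$ is the ground-state degeneracy. When the PQC can reach a ground state, clipping preserves the minimizers, and $\langle H_0\rangle-h_{\min}\le(h_{\max}-h_{\min})(L-L^*)$.

### B. Noisy Gates and Feasible Operations

After every gate, each qubit independently suffers an $X$, $Y$, or $Z$ error, each with probability $p/3$. We write

$$\tau=Dp,\qquad\lambda=n\tau .$$

The notation $o(1)$ refers to $\lambda\to\infty$ and $\tau\to0$, uniformly in all other problem data. In this regime the QEM overhead is large but subexponential in $n$.

The feasible operations are those of [1]. In one *measurement*, an algorithm chooses $\theta$ and one Pauli string to insert after each gate. It then runs the noisy circuit and observes an eigenvalue of $H$. The algorithm knows $p$, and its choices may depend on all earlier outcomes.

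### C. Assumption on the Loss

A non-constant periodic loss cannot satisfy the Polyak–Łojasiewicz condition globally, since its gradient vanishes at a maximizer. We therefore use a local version of the condition in [1].

**Assumption 2.1.** There are $\mu,\Delta\in(0,1]$ such that $\|\nabla L(\theta)\|^2\ge2\mu(L(\theta)-L^*)$ whenever $L(\theta)-L^*\le\Delta$. The initial point satisfies $L(\theta^0)-L^*\le\Delta/8$.

The initialization matters, since low-rank losses can have barren plateaus far from the optimum [18]. The variance bound below does not use this assumption.

## III. Impact of Gate Noise on the Output Spectrum

Let $P_i$ denote $P\in\{X,Y,Z\}$ acting on qubit $i$. Local depolarizing noise is the semigroup $e^{t\mathcal K}$, where

$$\mathcal K(\rho)=\sum_{i,P}(P_i\rho P_i-\rho).$$

It contracts each Bloch vector by $e^{-4t}$.

A pure state satisfies $\sum_{i,P}\langle P_i\rangle^2\le n$. Hence a random single-qubit error leaves it in place with probability at most $1/3$. The next lemma extends this fact to subspaces.

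**Lemma 3.1.** *For projectors $\Pi,\Pi'$ on $n$ qubits with ranks $1\le j\le m$,*

$$\sum_{i,P}\operatorname{Tr}(\Pi'P_i\Pi P_i)\le\Big(\sqrt{nj}+\sqrt{24\,m\ln(2m)}\Big)^2 .$$

*Proof:* See Appendix A.

**Theorem 3.1.** *Let $\rho$ be obtained from a pure state by arbitrary unitaries interleaved with channels $e^{t_d\mathcal K}$, where $\sum_dt_d=t$. For $\alpha\in(0,1]$ and $M\ge1$, set*

$$u=24M\Big(\frac{\ln(2M)}n+\frac{2t}\alpha\Big),\qquad\vartheta=1-M^{-\alpha}-M^{\alpha-1}-\sqrt u-\frac u2 .$$

*Every projector $\Pi$ of rank at most $R$ then satisfies*

$$\operatorname{Tr}(\Pi\rho)\le R^\alpha e^{-2nt\vartheta}.\tag{2}$$

*Proof:* See Appendix B.

To interpret (2), consider an idle product state with $t$ small. Its number of flipped qubits is approximately Poisson with mean $2nt$. With $x=M^{-\alpha}$ and $M$ slightly below $1/t$, inequality (2) matches, to leading exponential order, the Chernoff bound for this state to lie in a Hamming ball of size $R$. The same bound thus holds whatever gates are applied.

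## IV. Impact of the Rank on Quantum Error Mitigation

### A. Estimating the Gradient

Let $q=p/(1-4p/3)$. The inverse of the single-qubit noise assigns coefficient $1+q$ to the identity and $-q/3$ to each other Pauli operation. An insertion pattern $s$ with $|s|$ non-identity entries among the $nD$ locations therefore has quasi-probability

$$q_s=(1+q)^{nD-|s|}(-q/3)^{|s|}.$$

In particular, $Z=(1+2q)^{nD}=e^{(2+o(1))\lambda}$.

Fix $r>0$ and let $z_r=1+q+rq$. At each location, independently insert a uniformly random non-identity Pauli gate with probability $rq/z_r$. Call the resulting distribution $p^{(r)}_s$. If the measured eigenvalue is $h$, output

$$\hat L=\frac{q_s}{p_s^{(r)}}\,h=z_r^{nD}\,(-1/r)^{|s|}\,h.\tag{3}$$

This estimate is unbiased for every $r$, and $r=1$ gives standard QEM.

Let $\bar L$ be the average of $N_m$ independent copies of (3), each with a fresh pattern. The parameter-shift rule gives the unbiased gradient estimate

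$$[\hat g]_d=\tfrac12\big(\bar L(\theta+\tfrac\pi2e_d)-\bar L(\theta-\tfrac\pi2e_d)\big),\tag{4}$$

which uses $2DN_m$ measurements.

### B. Properties of the Gradient Estimate

**Lemma 4.1.** *Fix $\beta\ge0$, $r>0$, and $x\in(0,1]$. If $R\le R_\beta$, then for every PQC and every $\theta$,*

$$\frac1\lambda\ln\mathbb E[\hat L^2]\le2+r+\frac1r-\frac23(1-x)\Big(1+\frac1r\Big)+\beta\ln\frac1x+o(1).\tag{5}$$

*For $r=r_x$, the right-hand side equals $(1+r_x)^2+\beta\ln(1/x)+o(1)$.*

*Proof:* See Appendix C.

For $R=1$, letting $x\to0$ shows that standard QEM already has exponent at most $8/3$. Choosing $r=1/\sqrt3$ lowers it to $E(0)$.

For general $\beta$, the derivative of the expression minimized in (1) is $(\beta_x-\beta)/x$, where

$$\beta_x=\frac{2x}3\Big(1+\frac1{r_x}\Big)$$

increases from $0$ to $4/3$ on $[0,1]$. Hence, with the convention $0\ln0=0$,

$$E(\beta_x)=(1+r_x)^2-\beta_x\ln x.\tag{6}$$

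The function $E$ is continuous and strictly increasing on $[0,4/3]$, and it equals 4 afterwards.

The threshold has a simple interpretation. The hardware flips about $2\lambda/3$ qubits of an idle state, and standard QEM doubles this number. A saving is possible exactly when the rewarded subspace is too small to hold the resulting $R_{4/3}$ error patterns.

### C. Convergence of SGD

**Theorem 4.1.** *For every $\beta\ge0$ and $\varepsilon>0$, there are $r$ and $C$ such that the following holds when $\lambda\ge C$, $\tau\le1/C$, and $R\le R_\beta$. Let Assumption 2.1 hold, let $0<\delta\le\Delta$, and set*

$$W=e^{(E(\beta)+\varepsilon)\lambda},\qquad T=\Big\lceil\frac D\mu\ln\frac2\delta\Big\rceil,\qquad N_m=\Big\lceil\frac{4WT}\delta\Big\rceil .$$

*Then SGD with estimator (4) and learning rate $1/D$ achieves $L(\theta^T)-L^*\le\delta$ with probability at least $2/3$. The total number of measurements is*

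$$\mathcal O\Big(\frac{D^3\ln^2(2/\delta)}{\mu^2}\cdot\frac{e^{(E(\beta)+\varepsilon)\lambda}}\delta\Big).$$

*Proof:* See Appendix D.

There is no error floor, and the noise enters the bound only through $W$.

## V. Optimality of the Overhead

**Theorem 5.1.** *For every $\beta\ge0$ and $\varepsilon>0$, there is $C$ such that the following holds when $\lambda\ge C$, $\tau\le1/C$, and $0<\delta\le e^{-C\lambda}$. There exist a projector $-H$ of rank at most $R_\beta$ and two PQCs, differing only in $V_1$, with these properties.*

1. *Both PQCs reach a ground state of $H$. Both satisfy Assumption 2.1 with $\mu=1/4$, $\Delta=1/2$, and $\theta^0=0$.*
2. *Suppose an algorithm uses at most $N$ measurements and, on each PQC, returns $\theta$ with $L(\theta)-L^*\le\delta$ with probability at least $2/3$. Then*

$$N\ge e^{(E(\beta)-\varepsilon)\lambda}/\delta .$$

*Proof:* See Appendix E.

The algorithm may know $H$ and both candidate circuits. The two losses are mirror images of each other. Their difference is almost invisible in the noisy circuit unless about $r_x\lambda$ Pauli gates are inserted, which is the typical number inserted by the estimator (3).

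At $\theta_1=\pi/2$, the two losses differ by more than $\sqrt{2\delta}$. Together with Lemma 4.1, the same proof therefore shows that $E(\beta)$ is also the optimal exponent for high-accuracy estimation of $L(\theta)$ in this model.

## VI. Conclusions

Under local depolarizing noise, the optimal cost of removing the error floor grows from about $Z^{1.24}$ for a unique ground state to $Z^2$ at rank $R_{4/3}$. The exponents are asymptotic, and we have not optimized the finite-size corrections. The lower bound concerns errors $\delta\le e^{-C\lambda}$ and the operations of Section II-B, and it uses a gate $V_1$ of unrestricted complexity. It leaves open whether coarser accuracy, other measurements, or restricted gates permit a smaller exponent.

## Appendix A: Proof of Lemma 3.1

Let $Q$ project onto the sum of the ranges of $\Pi$ and $\Pi'$. Its rank is $w\le2m$. Consider the six-outcome qubit measurement $M_{P,\pm}=(I\pm P)/6$ and the classical-quantum state

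$$\sum_{b_1,\dots,b_n}|b_1\cdots b_n\rangle\langle b_1\cdots b_n|\otimes\frac{Q(M_{b_1}\otimes\cdots\otimes M_{b_n})Q}{w}.$$

Call the classical registers $B_1,\dots,B_n$ and the quantum register $A$. By the chain rule,

$$\sum_iI(A;B_i|B_{<i})=I(A;B_1\cdots B_n)\le\ln w.\tag{7}$$

Fix $i$. For $b=(b_1,\dots,b_{i-1})$, let $M_b=M_{b_1}\otimes\cdots\otimes M_{b_{i-1}}\otimes I$, and define

$$E_b=QM_bQ,\qquad v_{b,P}=\frac{\operatorname{Tr}(QM_bP_i)}{\operatorname{Tr}(QM_b)},\qquad K_{i,P}=\sum_bv_{b,P}E_b ,$$

omitting outcomes of probability zero. The vector $v_b$ is a conditional Bloch vector, so $\|v_b\|\le1$. Since $\sum_bE_b=Q$, the operator Jensen inequality gives

$$\sum_PK_{i,P}^2\le\sum_b\|v_b\|^2E_b\le Q.\tag{8}$$

The quantity $I(A;B_i|B_{<i})$ is the relative entropy between the state of $AB_{\le i}$ and its version in which $A$ and $B_i$ are independent given $B_{<i}$. Discarding $B_{<i}$ cannot increase this relative entropy. It leaves the two states

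$$\omega=\bigoplus_{P,\pm}\frac{Q\pm QP_iQ}{6w},\qquad\omega'=\bigoplus_{P,\pm}\frac{Q\pm K_{i,P}}{6w},$$

both of operator norm at most $1/(3w)$.

Apply the scalar inequality $a\ln(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$ to pairs of eigenvalues, weighted by squared eigenvector overlaps. With $\|\cdot\|_2$ the Hilbert–Schmidt norm, this yields

$$I(A;B_i|B_{<i})\ge\frac{3w}2\|\omega-\omega'\|_2^2=\frac1{12w}\sum_P\|QP_iQ-K_{i,P}\|_2^2 .$$

Finally, $\|\Pi'P_i\Pi\|_2\le\|K_{i,P}\Pi\|_2+\|QP_iQ-K_{i,P}\|_2$. By (7), (8), and Minkowski's inequality,

$$\Big(\sum_{i,P}\|\Pi'P_i\Pi\|_2^2\Big)^{1/2}\le\sqrt{nj}+\sqrt{12\,w\ln w}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 3.1

Write a state as $\rho=\sum_jc_j\Pi_j$, where $c_j\ge0$ and $\Pi_j$ projects onto its top $j$ eigenvectors. For real $m\ge0$, let

$$F_\rho(m)=\sum_jc_j\min\{j,m\}.$$

At integers, $F_\rho(m)$ is the sum of the $m$ largest eigenvalues. The function is linear between integers and is unchanged by unitaries.

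By taking a limit, we may replace the noise by steps $\rho'=\rho+h\mathcal K(\rho)$ with $3nh\le1$. We prove by induction that, after elapsed time $t'\le t$,

$$F_\rho(m)\le m^\alpha e^{-2nt'\vartheta}\qquad\text{for all real }m\ge0.\tag{9}$$

Initially, $F_\rho(m)=\min\{1,m\}\le m^\alpha$. By concavity of $m^\alpha$, it suffices to check each step for integers $1\le m\le2^n$. If $\ln m>2nt/\alpha$, the right-hand side of (9) is at least 1. We may therefore assume $\ln m\le2nt/\alpha$.

Let $\Pi$ have rank $m$, and put $a_j=\sum_{i,P}\operatorname{Tr}(\Pi P_i\Pi_jP_i)$. We always have $a_j\le3n\min\{j,m\}$. For $m/M<j\le mM$, Lemma 3.1 gives $a_j\le n(1+\sqrt u)^2\min\{j,m\}$. Hence, for every $j$,

$$a_j\le n(1+\sqrt u)^2\min\{j,m\}+2n\min\{j,m/M\}+\frac{2n}M\min\{j,mM\}.$$

Summing against $c_j$, we obtain

$$\operatorname{Tr}(\Pi\rho')\le\big(1-3nh+nh(1+\sqrt u)^2\big)F_\rho(m)+2nhF_\rho(m/M)+\frac{2nh}MF_\rho(mM).$$

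All coefficients are nonnegative. By (9), the right-hand side is at most

$$m^\alpha e^{-2nt'\vartheta}(1-2nh\vartheta)\le m^\alpha e^{-2n(t'+h)\vartheta}.$$

Maximizing over $\Pi$ completes the induction. $\blacksquare$

## Appendix C: Proof of Lemma 4.1

Let $\rho_s$ be the noisy output under pattern $s$. Since $q_s^2/p_s^{(r)}=(z_rz_{1/r})^{nD}p_s^{(1/r)}$,

$$\mathbb E[\hat L^2]=(z_rz_{1/r})^{nD}\operatorname{Tr}(H^2\bar\rho),\qquad\bar\rho=\sum_sp_s^{(1/r)}\rho_s .$$

The prefactor is $e^{(2+r+1/r+o(1))\lambda}$. This proves (5) for $x=1$.

Now let $x<1$. The state $\bar\rho$ is the output of the PQC with an additional depolarizing error of probability $q/(rz_{1/r})$ at each location. Theorem 3.1 thus applies with

$$t=\tfrac13\tau(1+1/r)(1+o(1)).$$

Choose $M=1/(\tau\ln^2(1/\tau))$ and $\alpha=\ln(1/x)/\ln M$. Since $1/n\le\tau$, we have $u=\mathcal O(M\tau\ln M)=o(1)$. Moreover, $M^{-\alpha}=x$ and $M^{\alpha-1}=o(1)$. Therefore

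$$\vartheta=1-x-o(1),\qquad R_\beta^\alpha=e^{(\beta\ln(1/x)+o(1))\lambda}.$$

As $H^2$ is bounded by the projector onto the range of $H$, inequality (2) gives (5). The last claim follows from $\frac23(1-x)=1-r_x^2$. $\blacksquare$

## Appendix D: Proof of Theorem 4.1

Choose $x$ that attains (1) within $\varepsilon/2$, and set $r=r_x$. For large $C$, Lemma 4.1 gives $\mathbb E[\hat L^2]\le W$. Hence $\mathbb E\|\hat g-\nabla L\|^2\le DW/(2N_m)$.

Applying the shift rule twice bounds each Hessian entry by 1 in absolute value, so $L$ is $D$-smooth. With $\Phi_t=L(\theta^t)-L^*$, it follows that

$$\mathbb E[\Phi_{t+1}\mid\theta^t]\le\Phi_t-\frac{\|\nabla L(\theta^t)\|^2}{2D}+\frac\delta{16T}.\tag{10}$$

Thus $\Phi_t+(T-t)\delta/(16T)$ is a nonnegative supermartingale. By the maximal inequality, some $\Phi_t$ exceeds $\Delta$ with probability at most $3/16$.

Let $\mathcal A_t$ be the event that $\Phi_0,\dots,\Phi_t\le\Delta$. Assumption 2.1 and (10) give

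$$\mathbb E[\Phi_{t+1}\mathbb 1_{\mathcal A_{t+1}}]\le\Big(1-\frac\mu D\Big)\mathbb E[\Phi_t\mathbb 1_{\mathcal A_t}]+\frac\delta{16T}.$$

Since $\Phi_0\le1/8$, we get $\mathbb E[\Phi_T\mathbb 1_{\mathcal A_T}]\le\delta/8$. By Markov's inequality, the total failure probability is at most $3/16+1/8<1/3$. The number of measurements is $2DN_mT$. $\blacksquare$

## Appendix E: Proof of Theorem 5.1

If $\beta=0$, take $x=0$. Otherwise take $x\in(0,1]$ with $\beta_x<\beta$ and $E(\beta_x)\ge E(\beta)-\varepsilon/4$. Set

$$r=r_x,\qquad m=n-1,\qquad J=\lfloor r\lambda\rfloor,\qquad k=\lfloor\beta_x\lambda\rfloor .$$

Fix a small constant $a\in(0,1/6]$. Constants in $e^{\mathcal O(\lambda)}$ may depend on $a$.

Both PQCs will have $G_d=V_d=I$ for $d\ge2$. All insertions then merge into one Pauli string. All noise merges into one depolarizing layer with error probability

$$\bar p=\tfrac34\big(1-(1-4p/3)^D\big)=\tau(1+o(1)).$$

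Let $\bar q=\bar p/(1-4\bar p/3)$.

One qubit serves as a flag. On the other $m$ qubits, let $S$ be the inserted string and $Q$ its product with the random error, ignoring phases. Write $|Q|$ for the weight of $Q$, and $\mathbb E_S$ for the expectation over $Q$ given $S$.

### 1) A reference state and subspace

Let $|z\rangle$, $z\in\{\pm1\}^m$, be the product eigenbasis of $(X+Y+Z)/\sqrt3$. Then

$$\langle z|Q|z\rangle=3^{-|Q|/2}\prod_{l\in\operatorname{supp}Q}z_l.\tag{11}$$

Let $o$ be the all-plus basis vector. Let $\mathcal B$ be the set of strings with at most $k$ minus signs, with projector $\Pi_{\mathcal B}$. For $x=0$, $|\mathcal B|=1$. Otherwise, $|\mathcal B|\le(en/(\beta_x\lambda))^{\beta_x\lambda}\le R_\beta$ for small $\tau$. In both cases $|\mathcal B|=e^{o(m)}$.

Each non-identity Pauli gate flips a qubit of $o$ with probability $2/3$. For $|S|=j$, we therefore have

$$b_j:=\mathbb E_S\|\Pi_{\mathcal B}Qo\|^2=\Pr\big[\operatorname{Bin}\big(j,\tfrac23(1-\tfrac{\bar p}3)\big)+\operatorname{Bin}\big(m-j,\tfrac23\bar p\big)\le k\big],$$

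with independent binomials. An additional insertion causes no flip with probability at least $1/3$, so $b_{j+1}\ge b_j/3$.

For $j=J$, retain only the event that the two binomials equal $\lfloor2x\lambda/(3r)\rfloor$ and $\lfloor2x\lambda/3\rfloor$. By Stirling's formula, the logarithms of the two probabilities are, up to $o(\lambda)$,

$$\lambda\Big(2r\ln r-\frac{2x}{3r}\ln x\Big)\qquad\text{and}\qquad-\frac{2\lambda}3(1-x+x\ln x).$$

Consequently,

$$\ln b_J\ge\lambda\big(2r\ln r-1+r^2-\beta_x\ln x-o(1)\big).\tag{12}$$

### 2) A signal hidden by the noise

Let $A(v)=1+\bar q(1-v)$ and $B(v)=v-\bar q(1-v)/3$. These satisfy

$$(1-\bar p)A+\bar pB=1,\qquad\tfrac{\bar p}3A+(1-\tfrac{\bar p}3)B=v.$$

By independence across qubits,

$$\mathbb E_S\big[A(v)^{m-|Q|}B(v)^{|Q|}\big]=v^{|S|}.\tag{13}$$

Take nodes $a_i=ia/J$ for $0\le i\le J$, and divided-difference coefficients $c_i=\prod_{l\ne i}(a_i-a_l)^{-1}$. For smooth $f$, we have $\sum_ic_if(a_i)=f^{(J)}(v)/J!$ for some $v\in[0,a]$. Also,

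$$\sum_i|c_i|=\frac{(2J/a)^J}{J!}\le(2e/a)^J.$$

Set $\Sigma=\sum_ic_iA(a_i)^m$. The derivative formula gives

$$|\Sigma|\ge\binom mJ\bar q^{J}\big(1+\bar q(1-a)\big)^{m-J}=e^{\lambda(r-r\ln r+1-a+o(1))}.\tag{14}$$

Define

$$\nu_i=\frac{c_iA(a_i)^m}\Sigma,\qquad\ell_i=\frac{B(a_i)}{A(a_i)},\qquad\phi(Q)=\sum_i\nu_i\ell_i^{|Q|},\qquad\Lambda=\sum_i|\nu_i| .$$

Then $\phi(I)=1$ and $1\le\Lambda\le e^{\mathcal O(\lambda)}$. For small $\tau$, we also have $|\ell_i|\le a$.

By (13), $\mathbb E_S\phi=\Sigma^{-1}\sum_ic_ia_i^{j}$ when $|S|=j$. This vanishes for $j<J$. For $j\ge J$, its modulus is at most $|\Sigma|^{-1}\binom jJa^{j-J}$. Using $b_j\ge3^{J-j}b_J$, we find

$$\Gamma:=\max_S\frac{|\mathbb E_S\phi|}{\sqrt{b_{|S|}}}\le\frac{\sum_{j\ge J}\binom jJ(\sqrt3a)^{j-J}}{|\Sigma|\sqrt{b_J}}=\frac{(1-\sqrt3a)^{-J-1}}{|\Sigma|\sqrt{b_J}} .$$

Combine this with (6), (12), and (14). Choosing $a$ small in terms of $\varepsilon$, and then $C$ large, gives

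$$\Gamma^2\le e^{-(E(\beta)-\varepsilon/2)\lambda}.\tag{15}$$

### 3) Realizing the signal by vectors

Put $\chi(Q)=3^{|Q|/2}\phi(Q)$ and $\omega=e^{-3\lambda}/\Lambda$. Note that

$$|\chi(Q)|\le\Lambda\,3^{-|Q|/2}\le\Lambda\|\Pi_{\mathcal B}Qo\|.\tag{16}$$

We construct a projector $\Pi$ of rank $|\mathcal B|$, unit vectors $g$ and $\zeta$, and a vector $y$ with $\Pi y=g$ and $\|y\|\le e^{\mathcal O(\lambda)}$. For every $Q$, they will satisfy

$$\|\Pi Qg-\Pi_{\mathcal B}Qo\|\le\omega,\qquad\|\Pi Qy-\chi(Q)o\|\le\omega,\qquad\|\Pi Q\zeta\|\le\omega.\tag{17}$$

Define the product distributions $w_i(z)=\prod_l(1+3\ell_iz_l)/2$. Let $\nu=\sum_i\nu_iw_i$ and $w=\Lambda^{-1}\sum_i|\nu_i|w_i$. Then $0<w(z)\le(3/4)^m$ and $|\nu(z)|\le\Lambda w(z)$. With independent uniform signs $\xi_z$, set

$$u=\sum_{z\notin\mathcal B}\xi_z\sqrt{w(z)}\,|z\rangle,\qquad y_0=\sum_{z\notin\mathcal B}\xi_z\frac{\nu(z)}{\sqrt{w(z)}}\,|z\rangle .$$

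Thus $\|u\|\le1$ and $\|y_0\|\le\Lambda$.

By (11), $\sum_z\nu(z)\langle z|Q|z\rangle=\chi(Q)$. The diagonal terms of $\langle u|Q|y_0\rangle$ therefore sum to $\chi(Q)$ within $\Lambda|\mathcal B|(3/4)^m$. The off-diagonal terms form a quadratic polynomial in the signs, with second moment at most

$$2\Lambda^2\sum_{z,z'}w(z)w(z')|\langle z|Q|z'\rangle|^2\le2\Lambda^2(3/4)^m .$$

Each $\langle z|Q|y_0\rangle$ is linear in the signs, with second moment at most $\Lambda^2(3/4)^m$.

A polynomial $f$ of degree at most two in independent uniform signs satisfies $\|f\|_{2m}\le(2m-1)\|f\|_2$ [19, Thm. 9.21]. This extends to complex coefficients by treating real and imaginary parts. Hence

$$\Pr\big[\,|f|>16m\|f\|_2\,\big]\le64^{-m}.$$

We have at most $4^m(1+2^m)$ polynomials, and $\sqrt{3/4}<e^{-1/8}$. By a union bound, we can fix the signs so that, for all $Q$,

$$|\langle u|Q|y_0\rangle-\chi(Q)|\le\Lambda e^{-m/8},\qquad\|\Pi_{\mathcal B}Qy_0\|\le\Lambda e^{-m/8}.\tag{18}$$

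With $\kappa=\omega/(8\Lambda)$, define

$$g=\sqrt{1-\kappa^2\|u\|^2}\;o+\kappa u,\qquad y=\frac{y_0}{\kappa\langle u|y_0\rangle},\qquad\Pi=\Pi_{\mathcal B}-|o\rangle\langle o|+|g\rangle\langle g| .$$

Since $u$ and $y_0$ are supported outside $\mathcal B$, the operator $\Pi$ is a projector of rank $|\mathcal B|$ with $\Pi y=g$. By (18) with $Q=I$, we have $\|y\|\le2\Lambda/\kappa$.

The bounds $\|g-o\|\le2\kappa$ and $\|\Pi-\Pi_{\mathcal B}\|\le\kappa$ give the first inequality in (17).

For the second, $\Pi Qy$ differs from $\kappa\langle u|Q|y\rangle g$ by at most $\|\Pi_{\mathcal B}Qy\|$ in norm. Since $\lambda=o(m)$, (18) implies

$$\|\Pi Qy-\chi(Q)o\|\le2\kappa\Lambda+e^{\mathcal O(\lambda)-m/8}\le\omega .$$

For the third, take $\zeta=2^{-m/2}\sum_z\xi'_z|z\rangle$ with fresh signs. Apply the same tail bound to the coordinates of $Q\zeta$ in an orthonormal basis of the range of $\Pi$. Some choice of signs gives $\|\Pi Q\zeta\|\le16m\sqrt{|\mathcal B|}\,2^{-m/2}\le\omega$ for all $Q$.

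### 4) The two circuits

Let $\sigma=\sqrt{2\delta}$ and $c=\sqrt{1-\sigma^2}$. Take $C$ large enough that $\sigma^2\|y\|^2\le\omega\le1/16$, and note that $\|y\|\ge1$. Including the flag qubit, set $H=-|0\rangle\langle0|\otimes\Pi$ and

$$v_2=\sigma\,|0\rangle\otimes y+\sqrt{1-\sigma^2\|y\|^2}\;|1\rangle\otimes\zeta,\qquad v_1=\frac{|0\rangle\otimes g-\sigma v_2}c .$$

Since $\langle g|y\rangle=1$, the vectors $v_1$ and $v_2$ are orthonormal.

Let $G_1$ be $Y$ on the flag. Let $V_1^\pm$ map $|0\rangle|0^m\rangle$ to $v_1$ and $|1\rangle|0^m\rangle$ to $\pm v_2$. Writing $\theta$ for $\theta_1$ and $\theta^*=2\arcsin\sigma$, we obtain

$$\Psi^\pm(\theta)=\cos\tfrac\theta2\,v_1\pm\sin\tfrac\theta2\,v_2,\qquad L^\pm(\theta)=-\cos^2\frac{\theta\mp\theta^*}2 .$$

For each circuit, $L^*=-1$. The gap $\Phi=L-L^*$ satisfies $\|\nabla L\|^2=\Phi(1-\Phi)$ and $\Phi(0)=\sigma^2\le1/16$. This proves part 1.

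At every $\theta$, at least one of the two gaps is at least $\sigma^2>\delta$. A successful algorithm therefore identifies the circuit with probability at least $2/3$.

### 5) Information in one measurement

Fix $\theta$ and the insertions. The outcome $-1$ has probability $P^\pm=\langle\Psi^\pm|O|\Psi^\pm\rangle$, where

$$O=\big((1-\varphi)|0\rangle\langle0|+\varphi|1\rangle\langle1|\big)\otimes\mathbb E_S[Q\Pi Q]$$

and $\varphi$ is the probability that the flag is flipped. The flag-0 and flag-1 components of $\Psi^\pm$ are

$$\psi_0^\pm=\tfrac1c\cos\tfrac\theta2\,(g-\sigma^2y)\pm\sigma\sin\tfrac\theta2\,y,$$

$$\psi_1^\pm=\sqrt{1-\sigma^2\|y\|^2}\,\big(\pm\sin\tfrac\theta2-\tfrac\sigma c\cos\tfrac\theta2\big)\zeta .$$

Equip vector-valued functions of $Q$ with the inner product $\langle f,h\rangle_S=\mathbb E_S\langle f(Q)|h(Q)\rangle$. By the triangle inequality in $\mathbb R^2$,

$$\big|\sqrt{P^+}-\sqrt{P^-}\big|\le\max_{i\in\{0,1\}}\Big|\,\|\Pi Q\psi_i^+\|_S-\|\Pi Q\psi_i^-\|_S\Big| .$$

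By (17), the term $i=1$ is at most $4\sigma\omega$.

For $i=0$, consider the functions

$$f=\Pi Q(g-\sigma^2y),\qquad h=\Pi Qy,\qquad f_0=\Pi_{\mathcal B}Qo,\qquad h_0=\chi(Q)o .$$

By (17), $\|f-f_0\|_S\le2\omega$ and $\|h-h_0\|_S\le\omega$. By (11) and (16),

$$\langle f_0,h_0\rangle_S=\mathbb E_S\phi,\qquad\|f_0\|_S^2=b_{|S|},\qquad\|h_0\|_S\le\Lambda\|f_0\|_S .$$

If $\cos(\theta/2)f=0$, the term $i=0$ vanishes. Otherwise, use the Hilbert-space inequality

$$\big|\|F+G\|-\|F-G\|\big|\le\frac{2|\langle F,G\rangle|}{\|F\|}.$$

It bounds this term by $2\sigma|\langle\hat f,h\rangle_S|$, where a hat denotes normalization. Since $\|\hat f-\hat f_0\|_S\le2\|f-f_0\|_S/\|f_0\|_S$,

$$|\langle\hat f,h\rangle_S|\le|\langle\hat f_0,h_0\rangle_S|+\omega+4\omega\Lambda\le\Gamma+5e^{-3\lambda}.$$

Thus, for every $\theta$ and every choice of insertions,

$$\big|\sqrt{P^+}-\sqrt{P^-}\big|\le\eta:=2\sigma(\Gamma+5e^{-3\lambda}).\tag{19}$$

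It remains to treat the outcome $0$. The difference $P^+-P^-$ is a constant multiple of $\sin\theta$. Evaluating (19) at $\theta=\pi/2$ therefore gives $|P^+-P^-|\le2\eta|\sin\theta|$.

Moreover, $\langle v_2|O|v_2\rangle\le\max\{\sigma^2\|y\|^2,\omega^2\}\le1/2$, so that $2-P^+-P^-\ge\sin^2(\theta/2)$. If $\sin(\theta/2)=0$, then $P^+=P^-$. Otherwise,

$$\big|\sqrt{1-P^+}-\sqrt{1-P^-}\big|\le\frac{|P^+-P^-|}{\sqrt{2-P^+-P^-}}\le4\eta.\tag{20}$$

### 6) Adaptive algorithms

By (19) and (20), the Hellinger affinity between the two outcome distributions is at least $1-9\eta^2$ for every query. Given the past and the algorithm's internal randomness, the next query is the same for both circuits. By induction, the affinity between the full transcripts is at least $(1-9\eta^2)^N\ge1-9N\eta^2$.

Identification with probability $2/3$ requires total variation distance at least $1/3$, and hence affinity at most $\sqrt{8/9}\le17/18$. Therefore

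$$N\ge\frac1{162\,\eta^2}=\frac1{1296\,\delta\,(\Gamma+5e^{-3\lambda})^2}.$$

By (15) and $E(\beta)\le4$, this is at least $e^{(E(\beta)-\varepsilon)\lambda}/\delta$ for large $C$. $\blacksquare$
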